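# Unbiased Cumulant Estimators That Stay Additive for Stationary Signals Need Records of Length at Least $2^{n-3}+2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Cumulants of independent signals add, but the expected values of the usual unbiased estimators need not add when successive samples are correlated. We determine the cost of restoring this property. An estimator of a cumulant of order $n\ge3$ is required to be unbiased for i.i.d. samples and additive in the mean for independent stationary signals with unknown means and spectra. Every such estimator, polynomial or not, needs a record of length at least $2^{n-3}+2$, whereas Fisher's k-statistic needs only $n$. The bound is attained for $n\le6$ and for all sufficiently large $n$, and length $2^{n-2}+1$ always suffices. If only one of the two signals is assumed to be stationary, the minimum is exactly $2^{n-1}$. For fixed $n\ge4$ and large record length $m$, we construct an additive estimator whose variance on i.i.d. data with $2n$ finite moments exceeds that of the k-statistic by $O(m^{-3})$. This order cannot be improved for white Gaussian noise. We also give a simple fourth order estimator for average-free signals whose mean is exactly zero for stationary Gaussian noise of any spectrum.

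***Index Terms*—** bias, colored noise, cumulant, k-statistics, lower bound, polyspectra.

## I. Introduction

Higher order cumulants and polyspectra are standard tools for extracting a non-Gaussian signal from noise [1], [2]. They vanish for Gaussian noise, and they add for independent signals, so that a separately measured background can be subtracted. Schefczik and Hägele [3] single out additivity as the reason for their importance in experiments. They derive unbiased estimators up to fourth order, which include multivariate forms of Fisher's k-statistics $k_n$ [4]. For independent and identically distributed (i.i.d.) samples of an unrestricted distribution, an unbiased estimator of the cumulant $C_n$ needs $n$ samples, and $k_n$ has the smallest variance [5].

Independence of the samples matters. Write $\overline{\cdots}$ for the mean of $m$ samples and $\langle\cdots\rangle$ for the expected value. The fourth order estimator for an average-free signal [3], [6] is

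$$c_4^{\rm(c)}=\frac{(m+2)\,\overline{x^4}-3m\,\overline{x^2}^{\,2}}{m-1}.$$

For stationary Gaussian noise with autocovariance $r$, the identity $\langle x(i)^2x(j)^2\rangle=r(0)^2+2r(i-j)^2$ gives

$$\langle c_4^{\rm(c)}\rangle=-\frac{6}{m(m-1)}\sum_{i\ne j}r(i-j)^2 .\tag{1}$$

This false contribution survives averaging over many records. It is quadratic in $r$ and therefore not additive. Sifft *et al.*, who use the estimators of [3] for polyspectra, point out that sharp spectral features violate the independence assumption [7].

Several remedies are known. Blagouchine and Moreau treat the fourth cumulant in a moving-average model [8]. Brillinger and Rosenblatt remove lower order contributions from polyspectra by avoiding the planes on which a subset of the frequencies sums to zero [9]. Their theory and that of Lii and Rosenblatt [10] are asymptotic in the record length. In cosmology, Sherwin and Das avoid the Gaussian part of a four-point function by discarding combinations of Fourier modes [11]. Smith *et al.* note that a bias-free four-point estimator exists for white noise of unknown level but not for an arbitrary covariance matrix, and they discuss analogues for isotropic fields [12]. The idea of avoiding these frequency planes is thus not ours. We have found no earlier determination of the record length or the variance needed to do so exactly at general order.

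One cannot ask for an estimator of $C_n$ that is unbiased for all stationary signals. A mixture of stationary laws is stationary, and an expected value is linear in the law while $C_n$ is not. Here we keep unbiasedness for i.i.d. samples and demand additivity for all stationary signals. We show that this is possible at every order, but only with records that are exponentially long in $n$ (Table I). For fixed $n\ge4$ and long records, it raises the variance for white Gaussian noise by a relative amount of exact order $m^{-2}$.

Section II turns additivity into a divisibility property of a polynomial. Sections III and IV derive estimators and lower bounds for $C_4$ and $C_n$. Section V treats variances, and Section VI gives an example. Longer arguments are in the appendices.

**Table I. Shortest record for an unbiased estimator of $C_n$.**

| Further requirement | $n=3$ | $4$ | $5$ | $6$ | General $n\ge3$ |
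|---|---|---|---|---|---|
| none [4], [5] | 3 | 4 | 5 | 6 | $n$ |
| additive | 3 | 4 | 6 | 10 | between $2^{n-3}+2$ and $2^{n-2}+1$; equal to $2^{n-3}+2$ for large $n$ |
| strongly additive | 4 | 8 | 16 | 32 | $2^{n-1}$ |
| additive, all signals average-free | 1 | 3 | $\ge4$ | $\ge9$ | $\ge2^{n-3}$ for odd $n$; $\ge2^{n-3}+1$ for even $n$ |

## II. Additive Estimators

Let $u(t)\in\mathbb R^d$, $t\in\mathbb Z$, be a signal with $d$ channels. Fix $n\ge3$ and channels $\alpha_1,\dots,\alpha_n$, which may coincide. The target is $C_n=C_n(u_{\alpha_1},\dots,u_{\alpha_n})$. Let $\nu$ be the number of permutations of $1,\dots,n$ that preserve the labels $\alpha_j$. Thus $\nu=n!$ for one channel and $\nu=1$ for distinct channels.

An *estimator* $c$ is a locally bounded Borel function of the record $u(1),\dots,u(m)$. It is *unbiased* if $\langle c(u)\rangle=C_n$ whenever the vectors $u(t)$ are bounded and i.i.d. It is *additive* if

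$$\langle c(u+v)\rangle=\langle c(u)\rangle+\langle c(v)\rangle\tag{2}$$

for all independent, bounded, strictly stationary signals $u,v$. It is *strongly additive* if (2) holds for every fixed record $u$ and every bounded stationary background $v$. Conditioning on $u$ shows that this implies additivity. The estimators constructed below are polynomials and have these properties for all signals with finite $n$th moments.

A real weight $w$ on $\{1,\dots,m\}^n$, extended by zero to $\mathbb Z^n$, defines the estimator

$$c_w(u)=\sum_t w(t)\,u_{\alpha_1}(t_1)\cdots u_{\alpha_n}(t_n).$$

Call $B\subset\{1,\dots,n\}$ *proper* if $B$ and its complement $B^c$ are nonempty. Let $1_B$ be its indicator vector and $\mathbf 1=(1,\dots,1)$. Consider the following conditions, for all proper $B$ and all $s\in\mathbb Z^n$, with $p,p'$ running over the integers:

$$\sum_p w(p\mathbf 1)=1,\tag{3}$$

$$\sum_{p,p'}w(s+p1_B+p'1_{B^c})=0,\tag{4}$$

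$$\sum_p w(s+p1_B)=0.\tag{5}$$

Condition (5) implies (4).

A moment is a sum, over partitions of its factors, of products of cumulants [13]. For a stationary signal, the term of a partition with a proper block $B$ is constant on each plane in (4). Hence (4) removes all these terms and leaves

$$\langle c_w\rangle=\sum_t w(t)\,C_n\big(u_{\alpha_1}(t_1),\dots,u_{\alpha_n}(t_n)\big).\tag{6}$$

So $c_w$ is additive and has mean zero for all stationary Gaussian noise. With (3) it is unbiased. Under (5) it is strongly additive, because the term of $\langle c_w(u+v)\rangle$ with $v$ in the positions $B$ is constant on each line in (5).

These conditions are also necessary. Appendix A associates with every additive estimator a weight on the same record that satisfies (4). The weight satisfies (3) if the estimator is unbiased and (5) if it is strongly additive. This is in the spirit of the characterization of cumulants by additivity [14].

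If all signals are restricted to be average-free, partitions with a one-element block do not contribute. Condition (4) is then sufficient and necessary, in the same sense, with $B$ restricted to $2\le|B|\le n-2$.

Define the *window* of $w$ as the Laurent polynomial

$$W(z)=\sum_t w(t)\,z_1^{t_1}\cdots z_n^{t_n},\qquad z_n=(z_1\cdots z_{n-1})^{-1}.$$

At $z_j=e^{i\omega_j}$ it is the function against which (6) integrates the polyspectrum, if that exists. The *spread* of a monomial is $\max_jt_j-\min_jt_j$. A real Laurent polynomial is the window of a weight on a record of length $m$ exactly if all its monomials have spread at most $m-1$.

Condition (3) says that $W$ has constant term 1. Write $z^B=\prod_{j\in B}z_j$. Setting $z^B=1$ merges exactly those monomials whose exponents lie in one plane of (4). So (4) says that $1-z^B$ divides $W$.

It suffices to take $n\notin B$. Each factor $1-z^B$ is prime, since solving $z^B=1$ for one variable leaves a ring of Laurent polynomials. No two factors are associated, since they involve different sets of variables. Therefore (4) holds if and only if $W$ is divisible by

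$$\Pi=\prod_{\emptyset\ne B\subset\{1,\dots,n-1\}}(1-z^B).\tag{7}$$

This product has $N=2^{n-1}-1$ factors.

We will also need the weight of the k-statistic $k_n$ [15]. For $m\ge n$ it is

$$w_0(t)=\frac{(-1)^{k-1}(k-1)!}{m_k},\qquad m_k=m(m-1)\cdots(m-k+1),$$

where $k$ is the number of distinct entries of $t$. Fix the entries outside a proper $B$, suppose that they take $k$ values, and give all entries in $B$ a common value $p$. Then

$$\sum_p w_0(t)=k\,\frac{(-1)^{k-1}(k-1)!}{m_k}+(m-k)\frac{(-1)^kk!}{m_{k+1}}=0.\tag{8}$$

For a partition $\pi$, let $\Sigma_\pi(w)$ be the sum of $w(t)$ over all $t$ that are constant on each block of $\pi$. For i.i.d. data $\langle c_w\rangle=\sum_\pi C_\pi\Sigma_\pi(w)$, where $C_\pi$ is the product of the cumulants of the blocks. Both $w_0$ and every weight with (3) and (4) satisfy

$$\Sigma_\pi=1\ \text{ if }\pi\text{ has one block},\qquad\Sigma_\pi=0\ \text{ otherwise}.\tag{9}$$

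## III. Estimators for $C_4$

At third order nothing has to be changed. One of $B$ and $B^c$ has a single element, so $k_3$ is additive by (8). For average-free signals $\overline{x^3}$ is additive as well.

At fourth order, for average-free signals, the window must be divisible by

$$(1-z_1z_2)(1-z_1z_3)(1-z_2z_3).$$

This product has constant term 1 and can itself serve as the window. With $x_j=u_{\alpha_j}$ and the times relabeled $0,1,2$, we obtain the unbiased additive estimator

$$c_4^{\rm(add)}=\sum_{a,b,e\in\{0,1\}}(-1)^{a+b+e}\,x_1(a+b)\,x_2(a+e)\,x_3(b+e)\,x_4(0).$$

For one variable it reads

$$c_4^{\rm(add)}=x(0)^4-3x(0)^2x(1)^2+3x(0)x(1)^2x(2)-x(0)x(2)^3.\tag{10}$$

As a check, its mean for Gaussian noise with $r_\tau=r(\tau)$ is

$$3r_0^2-3(r_0^2+2r_1^2)+3(r_0r_2+2r_1^2)-3r_0r_2=0.$$

Conditions (3) and (4) are preserved if we multiply all lags by an integer $\tau\ge1$, reverse time, or shift each monomial separately. Let $M(t_1,t_2,t_3,t_4)$ be the mean of $\prod_jx(t+t_j)$ over all $t$ for which the four samples lie in the record. For $m>2L$, the estimator

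$$c_4^{(L)}=\overline{x^4}-\frac1L\sum_{\tau=1}^L\Big[3M(0,0,\tau,\tau)-3M(0,\tau,\tau,2\tau)+\tfrac12M(0,0,0,2\tau)+\tfrac12M(0,2\tau,2\tau,2\tau)\Big]\tag{11}$$

is then unbiased and additive for average-free signals. It takes $O(mL)$ operations. The number $L$ need not be related to any correlation time and is chosen only to control the variance.

## IV. Estimators for $C_n$

Put $q=2^{n-3}$. The *width* of a nonzero Laurent polynomial in $z_j$ is the difference between the largest and the smallest exponent of $z_j$. Widths add under multiplication. Each $j<n$ lies in $2q$ of the sets in (7), so $\Pi$ has width $2q$ in $z_j$.

The centered product is

$$D=z_n^{\,q}\,\Pi=\prod_B\big((z^B)^{-1/2}-(z^B)^{1/2}\big).$$

Its exponent vectors have the form $\frac12\sum_B\pm1_B$. Exactly $2q$ of the sets $B$ contain one but not the other of two given indices, so all spreads in $D$ are at most $q$. Since $N$ is odd, $D(1/z)=-D(z)$. In particular, $D$ has constant term zero.

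*Lower bound.* Let $W$ be the window associated with an unbiased additive estimator. The exponent of $z_j$ in $W$ is $t_j-t_n$, which lies between $-(m-1)$ and $m-1$. Since $W$ is a nonzero multiple of $\Pi$, we get $m-1\ge q$.

Suppose that $m-1=q$. Then $W/\Pi$ has width zero in every variable and is a monomial. The exponents of $W$ must run from $-q$ to $q$, so $W$ is a constant multiple of $D$. This contradicts (3). Hence $m\ge q+2$.

*Upper bounds.* The window $D(z)D(1/z)$ has spreads at most $2q$. Its constant term is the sum of the squared coefficients of $D$, so it can be normalized. This gives an estimator with $m=2q+1$.

The window $z_n^{-1}D$ has spreads at most $q+1$. Its constant term is

$$\gamma_n=\text{coefficient of }(z_1\cdots z_{n-1})^{q-1}\text{ in }\Pi.$$

Whenever $\gamma_n\ne0$, the window $z_n^{-1}D/\gamma_n$ attains the lower bound. Appendix B proves $\gamma_n\neq0$ for $n\le6$ and for all sufficiently large $n$.

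*Strong additivity.* Now treat $z_1,\dots,z_n$ as independent variables. Condition (5) says that $\sum_tw(t)z_1^{t_1}\cdots z_n^{t_n}$ is divisible by $1-z^B$ for every proper $B$, hence by the product of these primes. The product has width $2^{n-1}-1$ in each variable, so $m\ge2^{n-1}$.

Conversely, the product times $z_1\cdots z_n$ defines a weight on a record of length $2^{n-1}$. Its window is $\Pi(z)\Pi(1/z)$, which has a positive constant term and can be normalized.

*Average-free signals.* The $n$ factors with $|B|=1$ or $|B|=n-1$ drop out of (7). All widths decrease by 2, so $m\ge q$. For even $n$ the number $N-n$ of remaining factors is odd, and the argument above excludes $m=q$.

We have obtained the following.

**Result 1.** *Let $n\ge3$.*

1. *Every unbiased additive estimator of $C_n$ has $m\ge2^{n-3}+2$. Equality is attained for $n\le6$ and for all sufficiently large $n$. For every $n$, such an estimator exists with $m=2^{n-2}+1$.*
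2. *An unbiased strongly additive estimator exists if and only if $m\ge2^{n-1}$.*
3. *If unbiasedness and additivity are required only for average-free signals, then $m\ge2^{n-3}$ for odd $n$ and $m\ge2^{n-3}+1$ for even $n$. In particular, (10) uses the shortest possible record.*

Three related questions can be answered in the same way.

*Polyspectra.* For distinct channels, consider a finite linear combination of lagged $n$th order cumulants, as on the right side of (6). If an estimator has this mean for all bounded stationary signals, it is additive. Appendix A then returns a weight with the prescribed window. So the combination has such an estimator if and only if $\Pi$ divides its window. The first nonzero example is $D$, at $m=2^{n-3}+1$.

*Irregular sampling.* The number of samples stays exponential if the $m$ sampling times are arbitrary integers. Fix generic positive values of $z_2,\dots,z_{n-1}$. By (7), $W$ has $2^{n-2}$ distinct positive roots in $z_1$. By Descartes' rule of signs it has at least $2^{n-2}+1$ distinct exponents of $z_1$. These are differences of sampling times, so $m(m-1)\ge2^{n-2}$.

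*Gaussian backgrounds.* The exponential growth disappears if $v$ in (2) is required to be Gaussian instead of bounded. Let $W_0$ be the window of $k_n$ for $m=n$, put $K=2n-3$, and take

$$W=W_0(z_1^K,\dots,z_{n-1}^K)\prod_{1\le i<j\le n}(1-z_iz_j)(1-z_i^{-1}z_j^{-1}).$$

The product over $i<j$ has a positive constant term and spreads at most $2(n-2)<K$. Two entries of a combined exponent vector therefore agree only if they agree in both factors. So $\Sigma_\pi$ factorizes, and (9) holds after normalization.

Moreover, (4) holds for $|B|=1$ by (8), and for $|B|=2$ by construction. This removes every term containing a mean or covariance of $v$. The estimator is unbiased, and its mean for a stationary signal is unchanged by any independent stationary Gaussian background. It fits into a record of length $n(2n-3)$.

## V. The Variances of Additive Estimators

Let $V(c)=\langle c^2\rangle-\langle c\rangle^2$ and $\|w\|^2=\sum_tw(t)^2$. We evaluate variances for i.i.d. data, where $k_n$ is the best unbiased estimator. In this section $n\ge4$ is fixed and $m\to\infty$.

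Let $w$ satisfy (3) and (4). By (9) and Möbius inversion, $w$ and $w_0$ have the same sum over each set of $t$ with a given pattern of equal entries. Since $w_0$ is constant on these sets, it is the average of $w$ over all permutations of the $m$ sampling times. This averaging is an orthogonal projection, both on weights and on functions of i.i.d. data. Hence

$$\|w\|^2=\|w_0\|^2+\|w-w_0\|^2,\qquad V(c_w)=V(k_n)+\langle c_{w-w_0}^2\rangle.\tag{12}$$

For any weight $f$ and i.i.d. data with finite moments of order $2n$,

$$\langle c_f^2\rangle=\sum_\pi C_\pi\sum_{(t,t')}f(t)f(t').\tag{13}$$

Here $\pi$ runs over the partitions of the $2n$ positions, and $(t,t')$ is constant on each block of $\pi$.

*Lower bound.* Let all $u_\alpha(t)$ be independent standard Gaussian variables. Only pairings contribute to (13). For $f=w_0$, those that pair two positions of the same factor vanish by (8). This leaves $V(k_n)=\nu\|w_0\|^2$.

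For any unbiased additive $c$ of finite variance, Appendix A gives a weight with (3) and (4) such that $V(c)\ge\nu\|w\|^2$. By (12),

$$V(c)-V(k_n)\ge\nu\|w-w_0\|^2.$$

Consider the set

$$T=\{t\in\{1,\dots,m\}^n:\ t_4=\dots=t_n,\ \ t_1-t_2=t_3-t_4\}.$$

It has $(2m^3+m)/3$ elements. Condition (4) with $B=\{1,2\}$ gives $\sum_Tw=0$. The sum of $w_0$ over $T$ has the following parts:

- Points with one value contribute $1$.
- Points with two values have $t_1=t_2$, $t_3=t_4$, or $t_1=t_3$, $t_2=t_4$. They contribute $-2$.
- There are $O(m^2)$ points with three values and $O(m^3)$ points with four. They contribute $O(1/m)$.

So $\sum_T(w-w_0)=1+O(1/m)$. The Cauchy–Schwarz inequality gives $\|w-w_0\|^2\ge\big(\tfrac32-O(1/m)\big)m^{-3}$.

*Upper bound.* Appendix C constructs a weight with (3), (5), and $\|w-w_0\|^2=O(m^{-3})$. Put $f=w-w_0$ in (13). If a block of $\pi$ lies within one factor, summation over its common time gives zero by (3), (5), and (8). Otherwise every block meets both factors, so $t$ and $t'$ determine each other. The inner sum is then at most $\|f\|^2$ in modulus. With (12) we arrive at the second result.

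**Result 2.** *Fix $n\ge4$. For all sufficiently large $m$ there is an unbiased, strongly additive polynomial estimator with*

$$V(c)=V(k_n)+O(m^{-3})$$

*for every i.i.d. signal with finite moments of order $2n$. The constant depends on $n$ and these moments. Conversely, for independent channels of white Gaussian noise with zero mean and unit variance, every unbiased additive estimator satisfies*

$$V(c)\ge V(k_n)+\nu\big(\tfrac32-O(1/m)\big)m^{-3}.$$

For this noise $V(k_n)\sim\nu/m$. The least relative loss is therefore of exact order $m^{-2}$.

The simpler estimator (11) also performs well. For white Gaussian noise of unit variance, expand it in the Hermite polynomials $H_j$, with $\langle H_j^2\rangle=j!$. The second order terms cancel up to boundary terms of variance $O(m^{-2})$. The fourth order terms are mutually orthogonal. The term $H_4$ contributes $24$ to $mV$. For each lag, the terms $H_2H_2$, $H_1H_2H_1$, and the two terms $H_3H_1$ contribute $36/L^2$, $18/L^2$, and $3/L^2$. For fixed $L$ we obtain

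$$\lim_{m\to\infty}mV(c_4^{(L)})=24+\frac{57}{L}.\tag{14}$$

## VI. Numerical Example for Estimating $C_4(x,x,x,x)$

Take the i.i.d. signal used in [3], a centered Poisson variable with parameter $25$ scaled to unit variance. Its fourth cumulant is $0.04$. Add independent, average-free Gaussian noise with $r(\tau)=2^{-|\tau|}$, which leaves this cumulant unchanged.

Suppose that $c_4^{\rm(c)}$ is averaged over blocks of ten samples. Equation (1) contributes $-0.385$, so the expected estimate is $-0.345$, however many blocks are used. It has the wrong sign and is more than eight times too large. The expected value of (11) is exactly $0.04$ for every $L$.

Nor is (11) noisier when the data are white and Gaussian. Blocks of ten samples give $c_4^{\rm(c)}$ the scaled variance $24\cdot12/9=32$ [3], while (14) gives $31.1$ for $L=8$. All these numbers are calculated from the formulas, not simulated.

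## VII. Conclusion

Unbiased cumulant estimators can be made exactly additive for stationary signals of unknown spectrum. For unknown means this needs no extra samples at orders three and four, but the required record length grows exponentially beyond them. For fixed $n\ge4$ and long records, the least extra variance for white Gaussian noise is of order $m^{-3}$.

We have not proved $\gamma_n\ne0$ for the finitely many orders between 7 and the threshold of Appendix B, which we have not made explicit. For those orders Result 1 determines the shortest record within a factor of two. The best constant in the $m^{-3}$ term is also left open.

## Appendix A: Reduction to Polynomial Estimators

Let $c$ be additive. Let $\epsilon$ be average-free i.i.d. noise with a smooth density of compact support. For a fixed record $u$ put

$$\tilde c(u)=\langle c(u+\epsilon)\rangle-\langle c(\epsilon)\rangle.$$

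This function is smooth. By (2), $\langle\tilde c(u)\rangle=\langle c(u)\rangle$ for every bounded stationary $u$. Define

$$w(t)=\frac1\nu\,\frac{\partial^n\tilde c}{\partial u_{\alpha_1}(t_1)\cdots\partial u_{\alpha_n}(t_n)}\bigg|_{u=0}.$$

For bounded scalar signals $x_1,\dots,x_n$, let $u_\lambda=\sum_j\lambda_jx_je_{\alpha_j}$, where $e_\alpha$ is the unit vector of channel $\alpha$. Differentiating under the expectation gives

$$\frac{\partial^n\langle\tilde c(u_\lambda)\rangle}{\partial\lambda_1\cdots\partial\lambda_n}\bigg|_{\lambda=0}=\nu\sum_tw(t)\,\langle x_1(t_1)\cdots x_n(t_n)\rangle.\tag{15}$$

*Condition (4).* Let the vectors $\eta(t)$ be i.i.d. and uniform on the sign vectors whose products over $B$ and over $B^c$ both equal 1. Put $x_j(t)=\eta_j(t-s_j)$. The groups $B$ and $B^c$ are independent and stationary. By additivity, $\langle\tilde c(u_\lambda)\rangle$ is a function of the $\lambda_j$ with $j\in B$ plus a function of the others. So the left side of (15) vanishes.

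The moment on the right is 1 if $t-s$ is constant on $B$ and on $B^c$, and 0 otherwise. This proves (4). For $2\le|B|\le n-2$, all signals used are average-free.

*Condition (3).* Take $\eta(t)$ uniform on the sign vectors with total product 1, and take $s=0$. All proper subproducts have mean zero, so $C_n(\eta_1,\dots,\eta_n)=1$. If $c$ is unbiased, the left side of (15) equals $\nu$ by multilinearity of cumulants. This is (3).

With general delays $s$, the right side is $\nu\sum_pw(s+p\mathbf 1)$. For distinct channels, this shows that an estimator whose mean has the form (6) leads to a weight with that same window.

*Condition (5).* If $c$ is strongly additive, then $\tilde c=c$. Repeat the proof of (4), replacing each $x_j$ with $j\notin B$ by a deterministic unit pulse at time $s_j$.

*The variance.* Let $g$ be standard white Gaussian noise and suppose that $\langle c(g)^2\rangle<\infty$. For a fixed record $u$,

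$$\langle c(u+g)\rangle=\big\langle c(g)\,e^{u\cdot g-|u|^2/2}\big\rangle.$$

This is smooth in $u$. By Cauchy–Schwarz, $\langle|c(u+g)|\rangle$ is bounded on bounded sets of $u$. Apply (2) to $g$ with each entry conditioned to lie in $[-K,K]$, and let $K\to\infty$. Dominated convergence gives (2) with $v=g$. We may therefore use $g$ in place of $\epsilon$, and the resulting $w$ satisfies (3) and (4).

The derivatives of the exponential at $u=0$ are multivariate Hermite polynomials $H_t(g)$, so $\nu w(t)=\langle cH_t\rangle$. They have mean zero, and $\langle H_tH_{t'}\rangle$ counts the label-preserving permutations that carry $t$ to $t'$. The weight $w$ is invariant under these permutations. Thus $h=\sum_tw(t)H_t$ satisfies

$$\langle ch\rangle=\langle h^2\rangle=\nu\|w\|^2.$$

Cauchy–Schwarz gives $V(c)\ge\nu\|w\|^2$.

## Appendix B: The Coefficient $\gamma_n$

*Small orders.* We have $\gamma_n=\sum_{\mathcal F}(-1)^{|\mathcal F|}$, where $\mathcal F$ runs over the families of nonempty subsets of $\{1,\dots,n-1\}$ that cover each element exactly $q-1$ times. Thus $\gamma_3=1$ and $\gamma_4=-1+3-1=1$. If a group whose order is a power of a prime $p$ permutes the elements, only the invariant families contribute modulo $p$.

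For $n=5$ use the eight symmetries of a square. The orbits of subsets are the corners, diagonals, full set, sides, and triples. They cover each element $1,1,1,2,3$ times. Modulo 2, $\gamma_5$ is therefore the coefficient of $y^3$ in $(1+y)^3(1+y^2)(1+y^3)$, which is $5$.

For $n=6$ use the five rotations of a pentagon. The orbits have odd sizes and cover each element $1,1,2,2,3,3,4$ times. Modulo 5, $\gamma_6$ is the coefficient of $y^7$ in

$$(1-y)^2(1-y^2)^2(1-y^3)^2(1-y^4)=(1-y-y^2+y^4+y^5-y^6)^2(1-y^4),$$

which is $-2$. So neither $\gamma_5$ nor $\gamma_6$ vanishes.

*Large orders.* From here on, the constants in $O(\cdot)$ in this appendix are absolute. Put $z_j=e^{i\omega_j}$ and $\omega_B=\sum_{j\in B}\omega_j$. On the torus $\sum_j\omega_j\equiv0\pmod{2\pi}$ we have $D=(-2i)^NF$, where

$$F=\prod_{\emptyset\ne B\subset\{1,\dots,n-1\}}\sin(\omega_B/2)$$

is odd. Hence $\gamma_n$ is a nonzero multiple of the mean of $F\sin\omega_n$ over the torus. We show that this mean is dominated by neighborhoods of $\pm\omega^*$, where $\omega^*=(2\pi/n)\mathbf 1$.

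Write $|F|=\exp(2^{n-1}\phi)$ with

$$\phi=2^{-n}\sum_{B\text{ proper}}\ln|\sin(\omega_B/2)|.$$

Choose $\omega_j\in(-\pi,\pi]$, and let $\sum_j\omega_j=2\pi\ell$ and $S=\sum_j\omega_j^2$. Let $\mathrm E$ denote the average over all $2^n$ subsets $B$. Then $\omega_B/2=\pi\ell/2+Y$, where $Y=\frac14\sum_j\pm\omega_j$ has independent uniform signs. Its moments are

$$\mathrm EY^2=\frac S{16},\qquad\mathrm EY^4=\frac{3S^2-2\sum_j\omega_j^4}{256},\qquad\mathrm EY^6=O(S^3).$$

At $\omega^*$ we have $S=S_*=4\pi^2/n$ and $\sin(\omega_B/2)=\cos Y$. For $|Y|\le\pi/4$ use $\ln\cos Y=-Y^2/2-Y^4/12+O(Y^6)$. The event $|Y|>\pi/4$ has probability at most $2e^{-n/8}$ by Hoeffding's inequality, and $\cos Y\ge2/n$ for proper $B$. Therefore

$$\phi_*=\phi(\omega^*)=-\frac{S_*}{32}-\frac{S_*^2}{1024}+O(n^{-3}).\tag{16}$$

For general $\omega$ put $U=\cos^2(\omega_B/2)$. Since $\frac12\ln(1-U)\le-U/2-U^2/4$,

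$$\phi\le-\mathrm E\Big(\frac U2+\frac{U^2}4\Big)+2^{1-n},\qquad\mathrm EU=\frac12\Big(1+(-1)^\ell\prod_j\cos\frac{\omega_j}2\Big).\tag{17}$$

The term $2^{1-n}$ accounts for the two sets that are not proper. The product of cosines lies between $0$ and $e^{-S/8}$.

Suppose that $n$ is large and $\phi(\omega)\ge\phi_*-n^{-2}$. By (16) and (17), $\mathrm EU=O(1/n)$. So $\ell$ is odd and $S=O(1/n)$. Now $U=\sin^2Y$, and $U/2+U^2/4=Y^2/2+Y^4/12+O(Y^6)$ for all real $Y$. This gives

$$\phi\le-\frac S{32}-\frac{S^2}{1024}+\frac1{1536}\sum_j\omega_j^4+O(n^{-3}).\tag{18}$$

Since $\sum_j\omega_j^4\le S^2$, comparison with (16) yields $S\le S_*+O(n^{-2})$. Also $S\ge\ell^2S_*$, so $\ell=\pm1$. Replacing $\omega$ by $-\omega$ if necessary, take $\ell=1$. Then $S=S_*+|\omega-\omega^*|^2$, so all $\omega_j$ are $O(1/n)$ and $\sum_j\omega_j^4=O(n^{-3})$. A second comparison of (18) with (16) gives

$$|\omega-\omega^*|^2\le\frac{32}{n^2}+O(n^{-3})<\Big(\frac{2\pi}n\Big)^2.$$

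Thus $\omega$ lies in the set $\Omega$ on which $\sum_j\omega_j=2\pi$ and $0<\omega_j<4\pi/n$ for all $j$.

On $\Omega$ every factor of $F\sin\omega_n$ is positive. This function is even, so it is positive on $-\Omega$ too. Outside $\pm\Omega$ we have just shown that its modulus is at most $F(\omega^*)\exp(-2^{n-1}/n^2)$.

Finally, consider the box $|\omega_j-2\pi/n|\le4^{-n}$, $j<n$. It lies in $\Omega$ and has normalized volume $(4^{-n}/\pi)^{n-1}$. Each of the $N$ factors of $F$ is at least $2/n$ at $\omega^*$ and changes by at most $n4^{-n}$ on the box. So $F\ge F(\omega^*)/2$ and $\sin\omega_n\ge1/n$ there. The mean of $F\sin\omega_n$ is at least

$$F(\omega^*)\Big[\frac{(4^{-n}/\pi)^{n-1}}{2n}-\exp\Big(-\frac{2^{n-1}}{n^2}\Big)\Big],$$

which is positive for large $n$. Hence $\gamma_n\ne0$.

## Appendix C: A Weight Close to That of the k-Statistic

Here the constants in $O(\cdot)$ depend only on $n$. Let $P$ and $Q$ run over the $N$ splits $\{B,B^c\}$ with $B$ proper, and let $[t]$ be the unit weight at $t$. For times $a<b$ put

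$$\delta=[a\mathbf 1]+[b\mathbf 1],\qquad\delta_P=[a1_B+b1_{B^c}]+[b1_B+a1_{B^c}].$$

On points with at most two distinct entries, $w_0$ equals

$$w_1=\frac1{m(m-1)}\sum_{a<b}\Big(\delta-\sum_P\delta_P\Big).$$

The remaining points give $\|w_0-w_1\|^2=O(m^{-3})$. We correct each summand of $w_1$ so that it satisfies (5).

Let $\rho=\max(a-1,m-b)$ be the larger distance from the pair to an end of the record. Discard the at most $4^{n-1}$ pairs with $\rho<2^{n-1}$, which changes $w_1$ by $O(m^{-2})$ in norm. For each other pair, let $L\ge1$ be the largest power of two with $2^{n-1}L\le\rho$. Put $\sigma=-1$ if $\rho=a-1$, and $\sigma=1$ otherwise.

Let the operator $G_B$ average a weight over its translates by $\sigma p1_B$, $p=1,\dots,L$. These operators commute and do not increase the norm. Define $G_P$ by $1-G_P=(1-G_B)(1-G_{B^c})$, and put

$$w^{ab}=\sum_P\Big[\prod_{Q\ne P}(1-G_Q)\Big](\delta-\delta_P)-(N-1)\Big[\prod_Q(1-G_Q)\Big]\delta.\tag{19}$$

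Each coordinate is moved by at most $2^{n-1}L\le\rho$ in the direction $\sigma$, so $w^{ab}$ is supported in the record.

Every term of (19) satisfies (5). Indeed, the factor $1-G_B$ produces zero sums along all lines in the direction $1_B$. For the one split $P=\{B,B^c\}$ whose factors are missing, $\delta-\delta_P$ already has zero line sums in the directions $1_B$ and $1_{B^c}$. Translations preserve this property.

Expand (19). A product of $k$ different operators $G_Q$ acts on $\delta$ with coefficient $(-1)^k[(N-k)-(N-1)]$, which is 1 for $k=0$ and 0 for $k=1$. Hence

$$w^{ab}=\delta-\sum_P\delta_P+\Delta^{ab}.$$

The remainder $\Delta^{ab}$ is a linear combination, with coefficients depending only on $n$, of terms of two types:

$$A\,G_BG_{B'}[p\mathbf 1]\quad(p=a\text{ or }b),\qquad\qquad A\,G_{B'}[a1_B+b1_{B^c}].$$

Here $A$ is a product of further averaging operators, and $B'\ne B,B^c$. In particular, $\mathbf 1$, $1_B$, and $1_{B'}$ are linearly independent.

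Group the pairs by their values of $L$ and $\sigma$. Within a group the operators are the same, and $a$ and $b$ each take at most $R=2^nL$ values. Sum one term over a group and omit $A$, which cannot decrease the norm. By linear independence:

- The first type has at most $RL^2$ points, each of weight at most $R/L^2$.
- The second type has at most $R^2L$ points, each of weight $1/L$.

In both cases the norm is $O(\sqrt L)$. Summing over the powers of two $L\le m$ gives $\|\sum\Delta^{ab}\|=O(\sqrt m)$.

Consequently the weight

$$w'=\frac1{m(m-1)}\sum w^{ab},$$

summed over the retained pairs, satisfies (5) and $\|w'-w_0\|=O(m^{-3/2})$. By Cauchy–Schwarz, its diagonal sum $\theta=\sum_pw'(p\mathbf 1)$ obeys $|\theta-1|\le\sqrt m\,\|w'-w_0\|=O(1/m)$. Since $\|w'\|=O(m^{-1/2})$, the weight $w=w'/\theta$ satisfies (3), (5), and $\|w-w_0\|^2=O(m^{-3})$ for large $m$.
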